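# EXACT ERROR BOUNDS AND THE LARGEST INVARIANT BALL FOR AN EIGHTH ORDER SCHEME IN BANACH SPACE UNDER A CENTER CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the eighth order scheme of Cordero, Torregrosa and Vassileva near a regular solution, assuming only a center condition on the first derivative. We determine the exact worst-case errors of one iteration over all real Banach spaces. This gives the largest ball around the solution on which the scheme is guaranteed to be defined, to stay inside and to converge. For a center-Lipschitz constant $L_0$ its radius is $\kappa/L_0$, with $0.300<\kappa<0.302$. This is more than ten times the radius that Argyros and George obtained under two further hypotheses. If the derivative is also Lipschitz with constant $L$, we prove convergence within $0.45/L$. That last constant is not claimed to be optimal.

**KEYWORDS:** Banach space; Jarratt-type method; local convergence; center-Lipschitz condition; optimal radius.

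**AMS Subject Classification:** 65J15, 65H10, 47J25.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, and let $F:D\subset X\to Y$ be Fréchet-differentiable. We wish to approximate a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$
A local analysis of an iteration uses information at $x^*$ to find a ball of safe initial points. For Newton's method the best such ball is known. Its radius is $2/(3L)$ under a Lipschitz condition [10, 12], and Wang [13] and Ferreira [7] found it under majorant conditions.

We consider the same question for the scheme
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
w_n&=\tfrac12(x_n+y_n),\qquad z_n=\tfrac13(4w_n-x_n),\\
u_n&=w_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n),\\
v_n&=u_n+2(F'(x_n)-3F'(z_n))^{-1}F(u_n),\\
x_{n+1}&=v_n+2(F'(x_n)-3F'(z_n))^{-1}F(v_n).
\end{aligned}\tag{1.2}
$$
The point $u_n$ is Jarratt's iterate [9]. The scheme was introduced for smooth systems in [6], and Jaiswal [8] gave a semi-local analysis in Banach space.

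The closest earlier result is Theorem 2.1 of Argyros and George [2]. It assumes three things about $F'(x^*)^{-1}F'$: a center-Lipschitz condition with constant $L_0$, a Lipschitz condition with constant $L$, and a uniform bound. It gives a radius below $1/(36L_0)$, and it requires $F$ to be defined on a ball $5/3$ times as large. Related analyses based on the first derivative appear in [3, 4], and [5] derives the order of Jarratt-type methods from derivatives up to the third. These works give sufficient conditions. We know of no optimality result for the radius of (1.2).

As motivation, take $F(x)=x+\int_0^x\tau\sin(1/\tau)\,d\tau$ on $\mathbb R$, with $x^*=0$. Here $|F'(x)-1|\le|x|$, but $F'$ is not Lipschitz near $0$, so [2] does not apply. Our results give convergence for $|x_0|\le0.3$.

We keep only the center condition (see [1] for its use with Newton's method), and we allow a general modulus. The error bounds we obtain are exact. Estimating one sub-step at a time cannot achieve this, because the two derivatives in (1.2) produce cancellations. We instead expand the errors as power series in two noncommuting variables. The extremal maps are then built from shift operators on $\ell_1$.

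Finding worst cases by interpolating prescribed data is the viewpoint of performance estimation; see [11] for second order methods in one variable. Weighted $\ell_1$ algebras, logarithmic cut-offs and Peano kernels, all used below, are standard tools.

Section 2 contains the convergence theorem, its exactness, and a supplement for Lipschitz derivatives. Examples follow in Section 3.

## 2. LOCAL CONVERGENCE ANALYSIS

We first introduce the functions that bound the errors. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$. Put $\Omega(t)=\int_0^t\omega(\tau)\,d\tau$. For $t>0$ set
$$a=\omega(t),\qquad g_y=\frac{at+\Omega(t)}{1-a},\qquad g_z=\frac{t+2g_y}{3},$$
$$p=\tfrac32\omega(g_z),\qquad q=\tfrac12a,\qquad b=p+q.$$
Let $(0,\bar t)$ be the interval on which $a<1$ and $b<1$.

Consider real formal series $f=\sum_\sigma f_\sigma\sigma$, where $\sigma$ runs over the words in two noncommuting letters $P,Q$. Define
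$$|f|=\sum_\sigma|f_\sigma|\,p^{\#_P(\sigma)}q^{\#_Q(\sigma)},$$
where $\#_P$ and $\#_Q$ count the letters. This norm is submultiplicative. Substituting operators of norms at most $p$ and $q$ for $P$ and $Q$ preserves products, and turns $f$ into an operator of norm at most $|f|$.

For real $\alpha,\beta$, let $\alpha\wedge\beta$ be the one of smaller modulus if $\alpha\beta>0$, and $0$ otherwise. We apply $\wedge$ coefficientwise to series and to vectors. Then
$$|f-f\wedge f'|=|f|-|f\wedge f'|. \tag{2.1}$$

We need the series
$$K=P+Q,\quad S=\sum_{n\ge0}K^n,\quad J=S-1,\quad M=\frac12\Big(S+\sum_{l\ge0}(-2Q)^l\Big),\quad N=M-1.$$
Since $JS=\sum nK^n$, we have
$$|S|=\frac1{1-b},\qquad |JS|=\frac b{(1-b)^2},\qquad |JS-S|=1+\frac{b^2}{(1-b)^2}.$$
On $(0,\bar t)$ define
$$
\begin{aligned}
g_u&=t|N|+\Omega(t)|M|,\\
g_v&=t|JN|+\Omega(t)|JM|+|S|\,\Omega(g_u),\\
\mu&=t\,|N\wedge(-JN)|+\Omega(t)\,|M\wedge(-JM)|,\\
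g_+&=t|J^2N|+\Omega(t)|J^2M|+|JS|\big(\Omega(g_u)-\Omega(\mu)\big)\\
&\quad+|S|\big(\Omega(g_v)-\Omega(\mu)\big)+|JS-S|\,\Omega(\mu).
\end{aligned}\tag{2.2}
$$
Equivalently,
$$g_+=t|J^2N|+\Omega(t)|J^2M|+\frac{b\,\Omega(g_u)}{(1-b)^2}+\frac{\Omega(g_v)-2b\,\Omega(\mu)}{1-b}. \tag{2.3}$$
All these functions are taken to be $0$ at $t=0$. Finally, set
$$g=\max\{g_z,g_u,g_v,g_+\},\qquad r=\sup\{t\in(0,\bar t):g(t)<t\}. \tag{2.4}$$

**Lemma 2.1.** *The quotients of $g_y,g_z,g_u,g_v,g_+$ by $t$ are continuous and strictly increasing on $(0,\bar t)$. Moreover $r>0$, and if $\bar t<\infty$, then $g(t)\to\infty$ as $t\uparrow\bar t$.*

**Proof.** The functions $a$, $\Omega(t)/t$, $g_y/t$, $g_z/t$, $p$, $q$ are continuous and strictly increasing. So is the norm of each nonconstant series above, as the sums converge locally uniformly. This settles $g_u/t$ and $g_v/t$.

By (2.1), the quotients $\mu/t$, $(g_u-\mu)/t$ and $(g_v-\mu)/t$ are nonnegative and nondecreasing. The identity
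$$\Omega(g_u)-\Omega(\mu)=(g_u-\mu)\int_0^1\omega\big(\mu+\theta(g_u-\mu)\big)\,d\theta$$
and its analogue for $g_v$ now settle $g_+/t$.

As $t\to0$ we have $g(t)/t\to1/3$, so $r>0$. If $\bar t<\infty$, then $a\to1$ or $b\to1$ at $\bar t$. In the first case $g_z\to\infty$. In the second, $g_u\ge tp/(2(1-b))\to\infty$, because every word ending in $P$ has coefficient $1/2$ in $N$. □

Write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$.

**Theorem 2.2.** *Let $0<\rho\le r$ and $U(x^*,\rho)\subset D$. Suppose that*
$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X), \tag{2.5}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega(\|x-x^*\|) \tag{2.6}$$
*for all $x\in U(x^*,\rho)$. Then, for every $x_0\in U(x^*,\rho)$, method (1.2) is well defined, all its sub-steps stay in $U(x^*,\rho)$, and $x_n\to x^*$. With $t_n=\|x_n-x^*\|$,*
$$
\begin{gathered}
\|y_n-x^*\|\le g_y(t_n),\qquad \|z_n-x^*\|\le g_z(t_n),\qquad \|u_n-x^*\|\le g_u(t_n),\\
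\|v_n-x^*\|\le g_v(t_n),\qquad t_{n+1}\le g_+(t_n).
\end{gathered}\tag{2.7}
$$
*Each of these bounds is smaller than $t_n$ when $t_n>0$. Furthermore, $x^*$ is the only solution of (1.1) in any ball $U(x^*,T)\subset D$ on which (2.6) holds and for which $\Omega(T)\le T$.*

**Proof.** Translate $x^*$ to $0$ and replace $F$ by $F'(x^*)^{-1}F$. This does not change the method. Write $F(\xi)=\xi+R(\xi)$, so that $R(0)=0$ and $\|R'(\xi)\|\le\omega(\|\xi\|)$. By the mean value inequality, for $\alpha\le\alpha'<\rho$,
$$\|\xi\|\le\alpha,\quad\|\xi'-\xi\|\le\alpha'-\alpha\quad\Longrightarrow\quad\|R(\xi')-R(\xi)\|\le\Omega(\alpha')-\Omega(\alpha). \tag{2.8}$$
In particular $\|R(\xi)\|\le\Omega(\|\xi\|)$. Since $\Omega(t)<t$ for $0<t<T$, the same estimate on $U(0,T)$ proves uniqueness.

Consider one iteration from $x$, with $0<t=\|x\|<\rho$. We drop the index $n$ and call the new iterate $x^+$. By Lemma 2.1, $g(t)<t$, and hence also $g_y<t$.

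Put $\mathbf Q=\frac12R'(x)$. Then $\|\mathbf Q\|\le q$, so $F'(x)=I+2\mathbf Q$ is invertible, and
$$y=(I+2\mathbf Q)^{-1}(2\mathbf Qx-R(x)),\qquad z=\tfrac13(x+2y). \tag{2.9}$$
Thus $\|y\|\le g_y$ and $\|z\|\le g_z$.

Put $\mathbf P=-\frac32R'(z)$. Then $\|\mathbf P\|\le p$, and
$$B:=\tfrac12(3F'(z)-F'(x))=I-\mathbf P-\mathbf Q.$$
Evaluate all series at $(\mathbf P,\mathbf Q)$. We obtain $B^{-1}=S$ and $\frac12(F'(x)^{-1}+B^{-1})=M$. The last three sub-steps therefore read $u=x-MF(x)$, $v=u-SF(u)$ and $x^+=v-SF(v)$. That is,
$$
\begin{aligned}
u&=-Nx-MR(x),\\
v&=JNx+JMR(x)-SR(u),\\
x^+&=-J^2Nx-J^2MR(x)+JSR(u)-SR(v).
\end{aligned}\tag{2.10}
$$
The first line gives $\|u\|\le g_u<\rho$. The second then gives $\|v\|\le g_v<\rho$.

The remainders $R(u)$ and $R(v)$ are not independent. To use this, introduce the point
$$m=-\big(N\wedge(-JN)\big)x-\big(M\wedge(-JM)\big)R(x).$$
By (2.1) and (2.10),
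$$\|m\|\le\mu,\qquad\|u-m\|\le g_u-\mu,\qquad\|v-m\|\le g_v-\mu.$$
Now write
$$JSR(u)-SR(v)=JS\big(R(u)-R(m)\big)-S\big(R(v)-R(m)\big)+(JS-S)R(m).$$
Applying (2.8) to the three terms gives $\|x^+\|\le g_+<t$.

Induction proves (2.7). For $t_0>0$, Lemma 2.1 gives $t_{n+1}\le(g_+(t_0)/t_0)\,t_n$, so $t_n\to0$. □

We next show that none of the bounds (2.7) can be lowered. Let $\ell_1^d$ be $\mathbb R^d$ with the sum norm. For $\delta>0$ put
$$\omega_\delta(\tau)=\omega((\tau-\delta)_+),\qquad\Omega_\delta(\tau)=\int_0^\tau\omega_\delta.$$

**Lemma 2.3.** *Let $R_0:\ell_1^d\to\ell_1^d$ be locally Lipschitz, with $R_0(0)=0$ and $\|R_0'(\xi)\|\le\omega_\delta(\|\xi\|)$ almost everywhere. Let $\xi_1,\dots,\xi_k$ be distinct points of norm greater than $\delta$, and let $A_i$ be operators with $\|A_i\|\le\omega_\delta(\|\xi_i\|)$. Then there is a $C^\infty$ map $R$, vanishing near $0$, such that*
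$$\|R'(\xi)\|\le\omega(\|\xi\|)\ \text{ for all }\xi,\qquad R(\xi_i)=R_0(\xi_i),\qquad R'(\xi_i)=A_i.$$

**Proof.** The map $R_0$ vanishes on $U(0,\delta)$. Also $\omega_\delta(\|\xi_i\|)<\omega_{\delta/2}(\|\xi_i\|)$. We may therefore choose $\eta,\varepsilon>0$ so that:

- the balls $U(\xi_i,\eta)$ and $U(0,\delta)$ are pairwise disjoint;
- $(1+2\varepsilon)c_i\le\omega_{\delta/2}(\|\xi\|)$ on $U(\xi_i,\eta)$, where $c_i=\omega_\delta(\|\xi_i\|+\eta)$.

Let $\chi(h)=\min\{1,\varepsilon\log_+(\eta/\|h\|)\}$, with $\chi(0)=1$. This function is Lipschitz, equals $1$ near $0$, and vanishes for $\|h\|\ge\eta$. It satisfies $\|h\|\,\|\chi'(h)\|\le\varepsilon$ almost everywhere. Set
$$R_1(\xi)=R_0(\xi)+\sum_i\chi(\xi-\xi_i)\big[R_0(\xi_i)+A_i(\xi-\xi_i)-R_0(\xi)\big].$$
On $U(\xi_i,\eta)$ the bracket has norm at most $2c_i\|\xi-\xi_i\|$. Hence $\|R_1'\|\le c_i+2\varepsilon c_i$ almost everywhere on that ball. It follows that $\|R_1'(\xi)\|\le\omega_{\delta/2}(\|\xi\|)$ almost everywhere in $\ell_1^d$.

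The map $R_1$ is affine near each $\xi_i$. Convolve it with a smooth even probability density supported in a sufficiently small ball, of radius less than $\delta/2$. The result is unchanged near $0$ and near each $\xi_i$, and its derivative obeys the required bound. □

**Theorem 2.4.**

*(a) Let $0<t<\bar t$ and $\varepsilon>0$. There are a $C^\infty$ map $F:\ell_1^d\to\ell_1^d$, satisfying (2.5) and (2.6) on the whole space with $x^*=0$, and a point $x_0$ of norm $t$, with the following property. The norms of $y_0,z_0,u_0,v_0,x_1$ are all within $\varepsilon$ of $g_y(t),g_z(t),g_u(t),g_v(t),g_+(t)$, respectively. If $\omega(g_+(t))>1$, one can also arrange that $F'(x_1)=0$.*

*(b) For every finite $\rho>r$ there are such a map and a point $x_0\in U(0,\rho)$ for which one of $z_0,u_0,v_0,x_1$ lies outside $U(0,\rho)$. Thus $r$ cannot be increased in Theorem 2.2.*

**Proof.** We first construct the intended iterates, and then a map that produces them.

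*The iterates.* Fix an integer $\ell\ge1$ and $0<\delta<t/3$. Let $X$ be the $\ell_1$ space with basis indexed by the pairs $(\sigma,i)$, where $\sigma$ is a word of length at most $\ell$ and $0\le i\le4$. Let $e_i$ be the basis vector with the empty word and index $i$. The shifts $\Sigma_P$ and $\Sigma_Q$ send $(\sigma,i)$ to $(P\sigma,i)$ and $(Q\sigma,i)$, and send it to zero if $\sigma$ has length $\ell$. Both have norm one.

Put
$$x=te_0,\qquad R_x=\Omega_\delta(t)e_1,\qquad\mathbf Q=\tfrac12\omega_\delta(t)\Sigma_Q.$$
Define $y,z$ by (2.9), with $R_x$ in place of $R(x)$. Then put
$$\mathbf P=\tfrac32\omega_\delta(\|z\|)\Sigma_P,\qquad u=-Nx-MR_x,\qquad m=u\wedge(-Ju),$$
where the series are evaluated at $(\mathbf P,\mathbf Q)$. For $i=3,4$ and $\tau\ge0$ define the paths
$$\Gamma_i(\tau)=\Omega_\delta(\min\{\tau,\|m\|\})\,e_2+\big(\Omega_\delta(\tau)-\Omega_\delta(\|m\|)\big)_+e_i.$$
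They coincide for $\tau\le\|m\|$, and they have speed $\omega_\delta(\tau)$. Finally, put
$$R_u=\Gamma_3(\|u\|),\qquad v=-Ju-SR_u,\qquad R_v=\Gamma_4(\|v\|),\qquad x^+=-Jv-SR_v.$$
The supports of $u$ and $SR_u$ are disjoint, so $m=u\wedge v$.

Distinct words applied to the vectors $e_i$ give distinct coordinates, so no cancellation occurs beyond that inside each series. For example, $x^+$ is the sum of the five disjointly supported vectors
$$-J^2Nx,\qquad -J^2MR_x,\qquad \Omega_\delta(\|m\|)(JS-S)e_2,$$
$$\big(\Omega_\delta(\|u\|)-\Omega_\delta(\|m\|)\big)JSe_3,\qquad-\big(\Omega_\delta(\|v\|)-\Omega_\delta(\|m\|)\big)Se_4.$$
Consequently the norms of $y,z,u,m,v,x^+$ are given by the formulas for $g_y,g_z,g_u,\mu,g_v,g_+$, with $\omega_\delta$ in place of $\omega$ and all series cut off after length $\ell$. The weights of the letters do not exceed $p$ and $q$. By dominated convergence, the six norms tend to $g_y,g_z,g_u,\mu,g_v,g_+$ as $\delta\to0$ and $\ell\to\infty$.

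Fix $\delta$ and $\ell$ so that the errors are below $\varepsilon$ and $x,z,u,v,x^+$ all have norm greater than $\delta$. These five points are distinct. Indeed, their $e_0$-coordinates are $t,t/3,0,0,0$. Among $u,v,x^+$, only $u$ has a nonzero $e_1$-coordinate. This gives $\|u\|>\|m\|$, so $v$ has a nonzero $e_3$-coordinate, whereas $x^+$ does not.

*The map.* For $\xi\in X$ let $\xi^0$ be its $e_0$-coordinate, and put
$$\alpha=\|\xi\wedge m\|,\qquad\beta=\|\xi\wedge u\|-\alpha,\qquad\gamma=\|\xi\wedge v\|-\alpha.$$
Define
$$R_0(\xi)=\Omega_\delta(|\xi^0|)\,e_1+\begin{cases}\Gamma_3(\alpha+\beta-\gamma),&\beta\ge\gamma,\\ \Gamma_4(\alpha+\gamma-\beta),&\beta\le\gamma.\end{cases}$$
The two cases agree when $\beta=\gamma$, because $\alpha\le\|m\|$. So $R_0$ is locally Lipschitz. It vanishes at $0$, and it takes the values $R_x,R_u,R_v$ at $x,u,v$.

Since $m=u\wedge v$, inspection of a single coordinate shows that $\beta,\gamma\ge0$ and $\alpha+\beta+\gamma\le\|\xi\|$. It also shows that, as this coordinate varies, at most one of $|\xi^0|,\alpha,\beta,\gamma$ changes at a time, and it does so with slope $\pm1$. Hence each partial derivative of $R_0$ has norm at most $\omega_\delta(\|\xi\|)$ almost everywhere. On $\ell_1$ the operator norm is the largest column norm, so $\|R_0'(\xi)\|\le\omega_\delta(\|\xi\|)$ almost everywhere.

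Apply Lemma 2.3 at $x,z,u,v$, with the derivatives $2\mathbf Q,-\frac23\mathbf P,0,0$. Let $F(\xi)=\xi+R(\xi)$. By (2.9) and (2.10), one iteration from $x_0=x$ produces exactly $y,z,u,v,x^+$.

If $\omega(g_+(t))>1$, we may assume that $\omega_\delta(\|x^+\|)\ge1$. We then also prescribe $R'(x^+)=-I$. This proves (a).

For (b), Lemma 2.1 provides $t<\min\{\rho,\bar t\}$ with $g(t)>\rho$. Apply (a) with a small $\varepsilon$. □

We now make the radius explicit under the center-Lipschitz condition of [2].

**Corollary 2.5.** *Let $\omega(t)=L_0t$. Then $r$ is the unique positive root of $g_+(t)=t$, and*
$$r=\kappa/L_0,\qquad 0.300<\kappa<0.302.$$
*For every finite $\rho>r$, some map satisfying (2.5) and (2.6) on the whole space has $x_0\in U(x^*,\rho)$ and $x_1\notin U(x^*,\rho)$. Moreover, for some such map the method breaks down at the second iteration from a point with $\|x_0-x^*\|=1/(3L_0)$.*

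**Proof.** By scaling, let $L_0=1$. Then
$$a=t,\qquad q=\frac t2,\qquad g_y=\frac{3t^2}{2(1-t)},\qquad b=t+g_y,\qquad p=b-q.$$
In particular $\bar t>1/3$. Write $f(p,q)$ for the value of a series at the numbers $p,q$, and put $j=J(p,q)=b/(1-b)$. Only the odd powers of $Q$ have negative coefficients in $M$. Hence
$$M(p,q)=\frac12\Big(\frac1{1-b}+\frac1{1+a}\Big),\qquad |M|=|N|+1=M(p,q)+\frac a{1-a^2}-\frac q{1-q^2}. \tag{2.11}$$

To enclose the other norms, let $\tilde M,\tilde N$ be obtained from $M,N$ by keeping only $l\le4$ in $\sum(-2Q)^l$. Take a word of length $n$ that ends in exactly $k$ letters $Q$. Twice its coefficient in $J\tilde M$ (for $n\ge1$) and in $J^2\tilde M$ (for $n\ge2$) is, respectively,
$$n+\sum_{l=0}^{\min\{k,4,n-1\}}(-2)^l,\qquad \binom n2+\sum_{l=0}^{\min\{k,4,n-2\}}(-2)^l(n-l-1).$$
For $J\tilde N$ subtract $2$ from the first, and for $J^2\tilde N$ subtract $2(n-1)$ from the second. Shorter words have coefficient zero.

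A negative value can occur only when the upper summation limit is $1$ or $3$. The next table lists these values for the truncated series. The negative terms of each truncated series sum to $-\frac12\Delta_f$.

| $f$ | limit $1$ | limit $3$ | $\Delta_f$ |
|---|---|---|---|
| $JM$ | $n-1$ | $n-5$ | $KQ^3$ |
| $JN$ | $n-3$ | $n-7$ | $KQ+3KQ^3+2KPQ^3+K^2PQ^3$ |
| $J^2M$ | $\binom n2-n+3$ | $\binom n2-5n+23$ | $0$ |
| $J^2N$ | $\frac12(n-2)(n-5)$ | $\frac12(n-5)(n-10)$ | $K^2Q+K^2PQ+(2+3K+3K^2+2K^3)K^2PQ^3$ |

The words in $\Delta_f$ have the same coefficients in the full series. For $f=J^iM$ or $f=J^iN$, the omitted tail has norm at most $j^ia^5/(2(1-a))$ and value $-j^ia^5/(2(1+a))$. Therefore
$$0\le|f|-f(p,q)-\Delta_f(p,q)\le\frac{j^ia^5}{1-a^2}\qquad(i=1,2). \tag{2.12}$$

Let $f^-=(|f|-f(p,q))/2$ be the weight of the negative terms of $f$. Then $|f\wedge(-f')|\le f^-+(f')^-$. With (2.11) and (2.12), this gives $\mu<0.06$ at $t=0.302$ and at $t=1/3$.

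Substituting (2.11) and (2.12) into (2.2) and (2.3) gives the following bounds. In the first row we drop the negative term of (2.3).

| $t$ | bound | $g_u$ | $\lvert JN\rvert$ | $\lvert JM\rvert$ | $g_v$ | $\lvert J^2N\rvert$ | $\lvert J^2M\rvert$ | $g_+$ |
|---|---|---|---|---|---|---|---|---|
| $0.3$ | upper | 0.2337 | 0.4431 | 1.3362 | 0.2469 | 0.4027 | 1.2970 | 0.292 |
| $0.302$ | lower | 0.2395 | 0.4588 | 1.3707 | 0.2582 | 0.4257 | 1.3580 | 0.309 |
| $1/3$ | lower | 0.3583 | 0.9132 | 2.2077 | 0.5811 | 1.2107 | 3.0870 | 1.19 |

The same formulas give $g_z,g_u,g_v<0.26$ at $t=0.302$. By Lemma 2.1, $r$ is the root of $g_+(t)=t$, and it lies in $(0.300,0.302)$.

For $r<t<\bar t$ we have $g_+(t)>t$. Also $g_+\ge\Omega(g_v)\ge\Omega(\Omega(g_u))\to\infty$ as $t\uparrow\bar t$. Theorem 2.4(a) now gives the second assertion. It also gives the third, since $g_+(1/3)>1$. □

When a Lipschitz constant is available as well, the ball can often be enlarged. Let $0<L_0\le L$. Where $L_0t<1$ and $c<1$, define
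$$h_y=\frac{Lt^2}{2(1-L_0t)},\qquad h_z=\frac{t+2h_y}3,\qquad c=L_0h_z+\frac L3(t+h_y),$$
$$h_u=\frac{L\big(\frac{25}{144}t^2+th_y+\frac12h_y^2\big)}{1-c},\qquad h_v=\frac{c+\frac12L_0h_u}{1-c}\,h_u,\qquad h_+=\frac{c+\frac12L_0h_v}{1-c}\,h_v.$$
The quotients of the five functions $h$ by $t$ are increasing. Let $r_L$ be the supremum of the $t$ for which $\max\{h_z,h_u,h_v,h_+\}<t$.

**Theorem 2.6.** *Let $0<\rho\le r_L$ and $U(x^*,\rho)\subset D$. Suppose that (2.5) holds, that (2.6) holds on this ball with $\omega(t)=L_0t$, and that*
$$\|F'(x^*)^{-1}(F'(x)-F'(x'))\|\le L\|x-x'\|\qquad\text{for }x,x'\in U(x^*,\rho). \tag{2.13}$$
*Then the conclusions of Theorem 2.2 hold with the functions $h$ in place of the functions $g$. Moreover, $r_L>0.45/L$.*

**Proof.** Normalize as before. The usual estimate for Newton's method gives $\|y\|\le h_y$. Hence $\|z\|\le h_z$ and $\|z-x\|\le\frac23(t+h_y)$. Since $B-I=R'(z)+\frac12(F'(z)-F'(x))$, we get $\|B-I\|\le c<1$.

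We have $Bu=\frac12B(x+y)-\frac12F(x)$ and $F'(x)y=F'(x)x-F(x)$. Together these give
$$
\begin{aligned}
Bu={}&\big[\tfrac34F'(x/3)x+\tfrac14F'(x)x-F(x)\big]\\
&+\tfrac34\big(F'(z)-F'(x/3)\big)x+\tfrac34\big(F'(z)-F'(x)\big)y.
\end{aligned}
$$
The bracket is the error of the two-point Radau rule on $[0,1]$ for $\theta\mapsto F'(\theta x)x$. This function has Lipschitz constant at most $Lt^2$. The Peano kernel of the rule is $\theta$ on $[0,\frac13]$ and $\theta-\frac34$ on $(\frac13,1]$, and its absolute integral is $25/144$. After applying a norming functional, we see that the bracket has norm at most $\frac{25}{144}Lt^2$.

The other two terms are bounded by $\frac12Lth_y$ and $\frac12L(t+h_y)h_y$. Thus $\|u\|\le h_u$. The identities
$$Bv=(B-I)u-R(u),\qquad Bx^+=(B-I)v-R(v)$$
give the remaining bounds. Convergence follows as in Theorem 2.2.

All the functions $h$ increase with $L_0$, so for the last assertion we may take $L_0=L=1$. At $t=0.45$ we find $c<0.485$, $h_z<0.28$, $h_u<0.27$, $h_v<0.32$ and $h_+<0.39$. □

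**Remark 2.7.**

1. In [2], the function whose value $1$ determines the radius is at least $36L_0t$. So that radius is below $1/(36L_0)$, and Corollary 2.5 improves it by a factor greater than ten for every choice of constants.

2. The maps in Theorem 2.4 are smooth and finite-dimensional. On each ball they satisfy the two additional hypotheses of [2], with some constants. Even under those hypotheses, $\kappa/L_0$ is therefore the best radius that depends on $L_0$ alone.

3. Optimality here refers to the conclusion of Theorem 2.2, which, like that of [2], keeps the iterates in the ball. If $F$ is defined on the whole space, an iterate that leaves the ball may return. If one asks only for convergence in that setting, Corollary 2.5 places the best radius between $0.3/L_0$ and $1/(3L_0)$. We do not determine it exactly. Nor do we determine the best constant in Theorem 2.6; see Example 3.3.

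4. The same proofs, with $g=\max\{g_z,g_u\}$, give the optimal radius in the same sense for Jarratt's method $x_{n+1}=u_n$. For $\omega(t)=L_0t$, formula (2.11) places it between $0.326/L_0$ and $0.327/L_0$.

5. The display of the scheme in [2] omits the factor $2$ in the last sub-step, although the proof there uses it. Without that factor the new iterate is $\frac12(v_n+x_{n+1})$. So Theorems 2.2 and 2.6 give convergence of that variant on the same balls. We read the Lipschitz hypothesis of [2] as (2.13).

## 3. NUMERICAL EXAMPLES

The first two problems are those of [2].

**Example 3.1.** On the unit ball of $\mathbb R^3$ with the maximum norm, let
$$F(\xi)=\Big(e^{\xi_1}-1,\ \tfrac{e-1}2\xi_2^2+\xi_2,\ \xi_3\Big),\qquad x^*=0.$$
Here $L_0=e-1$ and $L=e$, and the radius reported in [2] is $0.0026$. Corollary 2.5 gives $r>0.174$. At $t=0.2$ we have $c<0.47$, and $h_z,h_u,h_v,h_+$ are all below $0.17$. Hence $r_L>0.2$.

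**Example 3.2.** On the unit ball of $C[0,1]$, let
$$F(\varphi)(s)=\varphi(s)-5\int_0^1s\theta\,\varphi(\theta)^3\,d\theta,\qquad x^*=0.$$
With $L_0=7.5$, the radius reported in [2] is $0.0006$, while Corollary 2.5 gives $r>0.04$.

In fact (2.6) holds with $\omega(t)=7.5t^2$. Formulas (2.11) and (2.12) are valid for every $\omega$. At $t=0.21$ they give $g_z<0.17$, $g_u<0.15$, $g_v<0.12$ and $g_+<0.10$. Hence $r>0.21$.

**Example 3.3.** On $\ell_1^2$, let
$$F(\xi)=\Big(\xi_1,\ \xi_2+\tfrac12\xi_1^2-\xi_1\xi_2-\tfrac12\xi_2^2\Big),\qquad x^*=0.$$
Then $L_0=L=1$ on the whole space. Starting from $x_0=(\frac23,0)$, we obtain
$$y_0=(0,\tfrac23),\qquad z_0=(\tfrac29,\tfrac49),\qquad u_0=(0,-\tfrac23),\qquad v_0=x_1=(0,2).$$
The point $(0,2)$ is a different zero of $F$, so the iterates do not converge to $x^*$. Thus the constant $0.45$ in Theorem 2.6 cannot be replaced by any number greater than $2/3$.
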